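\documentclass[12pt,a4paper]{elsarticle}

\usepackage{amsthm,amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\problem}[3]{\begin{quote}\noindent\textsc{#1}:\\
  \begin{tabular}{rp{0.6\textwidth}}
  \textit{Instance: } &#2\\
  \textit{Question: } &#3
  \end{tabular}\end{quote}}
\newcommand{\PI}{\textsc{Pattern Identification}}
\newcommand{\PIP}{\textsc{PI with Large Patterns}}
\newcommand{\bits}{\{0,1\}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\vc}{vc}
\DeclareMathOperator{\pty}{par}

\begin{document}

\begin{frontmatter}

\title{Minimizing a DNF from its Truth Table Takes Almost Exponential Time, Unless ETH Fails}
\author{Claude}
\date{Autonomous unpublished manuscript}

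\begin{abstract}
\PI{} asks for the fewest wildcard patterns that match every string of one set and no string of another. For binary strings of length $n$ this is DNF minimization from a truth table with $N=2^n$ entries, some of which may be unspecified. Dynamic programming solves it in time $2^{O(N)}$. We reduce 3-SAT with $m$ clauses to fully specified tables with only $O(m\log m)$ entries. Under the Exponential Time Hypothesis (ETH), DNF minimization therefore takes time $2^{\Omega(N/\log N)}$.

We complement this with an algorithm. It runs in time $2^{O(N/\log N)}$, which is optimal under ETH, when each true input has a bounded number of true neighbors. It runs in time $2^{O(N\log\log N/\log N)}$ when patterns have a bounded number of wildcards. Finally, assume ETH and fix $\varepsilon>0$. We show that fitting $k$ patterns to a partial table takes time $N^{\Theta(k)}$ for $k$ ranging from a large constant to $N^{1-\varepsilon}$, and that DNF minimization has no approximation scheme running in time $2^{N^{1-\varepsilon}}$.
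\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A short list of rules that tells two collections of examples apart is useful in data analysis, in learning and in circuit design. Lancia, Mathieson and Moscato~\cite{LMM} studied the case where the examples are strings and the rules are patterns with wildcards. They found most parameterizations to be intractable, with the main exceptions arising for short strings. Two of their positive results are our starting point:
\begin{enumerate}
\item for strings of length $n$ over $\Sigma$, the problem has a kernel with at most $|\Sigma|^n$ strings, and
\item a search tree with $2^{kn}$ leaves decides whether $k$ patterns suffice.
\end{enumerate}
Both results leave the real work to exhaustive search. We ask how much of that search is necessary.

\subsection{The Central Problem}

A pattern is a string in which some symbols have been replaced by $\ast$, and it matches each string that agrees with it in the remaining positions. In \PI{} we receive disjoint sets $G$ and $B$ of \emph{good} and \emph{bad} strings. We want as few patterns as possible that together match all good strings, while none matches a bad string.

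Throughout, the alphabet is $\bits$ and $N=2^n$. An instance can then be written as a table of $N$ entries, each marked good, bad or unspecified.

\subsection{Patterns in Logic Minimization}

A binary pattern is a conjunction of literals, so a solution is a formula in disjunctive normal form (DNF) that is consistent with the table. The kernel above is thus the two-level minimization problem of Quine~\cite{Quine} and McCluskey~\cite{McCluskey}.

This problem can be solved in time $2^{O(N)}$, and it is NP-hard even when no entry is unspecified~\cite{Masek,AHMPS}. NP-hardness alone says little about the exponent. A reduction that produces tables of polynomial size excludes, under the Exponential Time Hypothesis (ETH), only time $2^{N^c}$ for some $c>0$. To approach the upper bound, a reduction must make use of nearly all of the table. The difficulty is that any two good strings at Hamming distance one form a usable pattern, so densely packed gadgets interfere with each other.

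\subsection{Our Contribution}

Our main result is a reduction from 3-SAT with $m$ clauses to fully specified tables with $O(m\log m)$ entries. Up to a constant factor, this is the number of bits in the usual encoding of the formula. Under ETH it places the exponent of DNF minimization between $\Omega(N/\log N)$ and $O(N)$. The main step draws an arbitrary graph of maximum degree three, with its edges subdivided and its vertices replaced by squares, as an \emph{induced} subgraph of a hypercube of this size.

We then show that $N/\log N$ is the true exponent for the kind of instance that the reduction produces. More generally, our algorithm takes time $2^{o(N)}$ whenever patterns have $o(n)$ wildcards, and this covers almost all Boolean functions.

A second reduction stores $\Theta(n)$ bits of a satisfying assignment in each pattern. Under ETH, it shows that the search tree of~\cite{LMM} is optimal, up to a constant factor in the exponent, all the way to $k=N^{1-\varepsilon}$. It also gives an almost exponential lower bound for approximation. Table~\ref{tab:results} lists the results. For unrestricted tables we do not close the remaining factor of $\log N$.

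\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}\toprule
Case & Lower bound & Upper bound & Theorem\\ \midrule
Any table & $\Omega(N/\log N)$ & $O(N)$ & \ref{thm:main}\\
Fixed $r\ge2$ & $\Omega(N/\log N)$ & $O(N\log\log N/\log N)$ & \ref{thm:main}, \ref{thm:alg}\\
Fixed $\Delta\ge3$ & $\Omega(N/\log N)$ & $O(N/\log N)$ & \ref{thm:main}, \ref{thm:alg}\\
$k_\varepsilon\le k\le N^{1-\varepsilon}$ & $\Omega_\varepsilon(k\log N)$ & $O(k\log N)$ & \ref{thm:k}\\
Ratio $1+\delta_\varepsilon$ & $N^{1-\varepsilon}$ & $O(N)$ & \ref{thm:approx}\\ \bottomrule
\end{tabular}
\caption{Bounds on the logarithm of the running time. Here $k$ is the number of patterns, $r$ bounds the wildcards in a pattern, and $\Delta$ bounds the non-bad neighbors of a good string. All lower bounds assume ETH. The one in the fourth row is for partial tables, and the others hold for complete tables. The upper bounds in the first, fourth and fifth rows were known.}
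\label{tab:results}
\end{table}

\subsection{Related Work}

Gimpel~\cite{Gimpel} showed how to express covering problems as DNF minimization, and Masek~\cite{Masek} proved NP-hardness for complete tables. The closest work to ours is that of Allender, Hellerstein, McCabe, Pitassi and Saks~\cite{AHMPS}, who gave a simple reduction using $O(\log m)$ variables. They and Feldman~\cite{Feldman} proved hardness of approximation, and Khot and Saket~\cite{KS} reached the factor $(\log N)^{1-\varepsilon}$ unless NP has quasi-polynomial algorithms. Their ratios are much larger than ours, but their time bounds are much smaller. We know of no earlier lower bound of the form $2^{N^{1-o(1)}}$ for this problem. For general circuits, Ilango~\cite{Ilango} used ETH to exclude polynomial time on partial tables.

Both of our reductions use the permutation networks of Bene\v{s}~\cite{Benes}. Routing a sparse instance through a host graph is a familiar source of lower bounds; see Marx~\cite{Marx} and, for Bene\v{s} networks in particular, Curticapean, D\"oring, Neuen and Wang~\cite{CDNW}. In those settings unused edges of the host can be ignored, which is not so here. Our algorithm guesses a small separator of the unknown solution, an idea used in planar settings by Marx and Pilipczuk~\cite{MP}, among others.

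\section{Preliminaries and Definitions}
\label{sec:prelims}

Logarithms are binary, $[t]=\{1,\dots,t\}$, and $\pty(x)$ is the parity of the number of ones in $x$. We regard $\bits^n$ as a graph in which strings at Hamming distance one are adjacent. A pattern is identified with the subcube of strings that it matches.

\begin{definition}[Table]
A \emph{table} is a pair $(G,B)$ of disjoint subsets of $\bits^n$. It is \emph{complete} if $G\cup B=\bits^n$. Its \emph{degree} is the largest number of neighbors outside $B$ that a string of $G$ has.
\end{definition}

\begin{definition}[Valid Pattern]
A pattern is \emph{valid} if it is disjoint from $B$. We write $\opt(G,B)$ for the least number of valid patterns that cover $G$, and $\opt_r(G,B)$ for the same quantity when each pattern may have at most $r$ wildcards.
\end{definition}

For a complete table, $\opt(G,B)$ is the least number of terms in a DNF for the indicator function of $G$. The binary cases of two problems from~\cite{LMM} are as follows.

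\problem{Pattern Identification}{A table $(G,B)$ and an integer $k$.}{Is $\opt(G,B)\le k$?}

\problem{PI with Large Patterns}{A table $(G,B)$ and integers $k$ and $r$.}{Is $\opt_r(G,B)\le k$?}

A \emph{$\beta$-bounded formula} is a CNF with at most three literals in each clause and at most $\beta$ occurrences of each variable. Its \emph{size} is the total number of occurrences. ETH states that, for some $c>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{cv})$. We use the following known results.

\begin{itemize}
\item Under ETH there is $c_0>0$ such that neither satisfiability of $3$-bounded formulas of size $m$, nor \textsc{Vertex Cover} on $m$-vertex graphs of maximum degree three, can be solved in time $O(2^{c_0m})$. Both follow from the sparsification lemma by reductions of size linear in the number of clauses~\cite{IPZ,JS}.
\item There are constants $\beta\ge3$ and $\eta>0$ and a polynomial-time map from 3-CNFs of size $m$ to $\beta$-bounded formulas of size $M\le m(\log m)^{O(1)}$ with the following property. Satisfiable inputs give satisfiable outputs, and for unsatisfiable inputs every assignment falsifies at least $\eta M$ clauses of the output~\cite{Dinur,PY}.
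\item There is $\lambda>0$ such that every cube $\bits^b$ contains an induced path with at least $\lambda2^b$ vertices~\cite{Evdokimov,AK}.
\item The edges of a graph of maximum degree three can be properly colored with four colors in polynomial time~\cite{MG}.
\item For any $X\subseteq G$, the value $\opt_r(X,B)$ can be computed in time $2^{|X|}N^{O(1)}$. This is the subset dynamic program for \textsc{Set Cover}~\cite{FKW}, applied to the at most $3^n$ patterns.
\end{itemize}

We also need the following standard form of Bene\v{s} routing.

\begin{lemma}\label{lem:benes}
Every permutation $\pi$ of a finite product $X_1\times\dots\times X_h$ is a composition of $2h-1$ permutations, each changing only one coordinate, in the order $1,2,\dots,h,\dots,2,1$. They can be found in time polynomial in the size of the product.
\end{lemma}

\begin{proof}
The case $h=1$ is trivial. Otherwise let $Y=X_2\times\dots\times X_h$. Form a bipartite multigraph on two copies of $Y$, with one edge for each $x$, joining the $Y$-parts of $x$ and $\pi(x)$. It is $|X_1|$-regular, so it splits into perfect matchings indexed by $X_1$. First change the first coordinate of each element to the index of its matching. Then route all the matchings in parallel, by induction. Finally set the first coordinate to its target value.
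\end{proof}

\section{Hard Cases of Minimization from a Table}
\label{sec:hard}

We begin with complete tables.

\begin{theorem}\label{thm:main}
Assume ETH. There is $c>0$ such that \PI{} cannot be solved in time $O(2^{cN/\log N})$. This holds even for complete tables of degree at most three in which every valid pattern has at most two wildcards.
\end{theorem}

Write $\vc(\Gamma)$ for the size of a smallest vertex cover of a graph $\Gamma$.

\begin{lemma}\label{lem:vc}
Given a graph $\Gamma$ of maximum degree three on $m\ge2$ vertices, one can compute in polynomial time an integer $K$ and a complete table $(G,B)$ such that
\[
\opt(G,B)=K+\vc(\Gamma)\qquad\text{and}\qquad m\le N=O(m\log m).
\]
The table has degree at most three, and every valid pattern has at most two wildcards.
\end{lemma}

\begin{proof}
We first draw $\Gamma$ in a cube, and then remove all unwanted adjacencies with a constant number of further coordinates. Call two edges of a cube \emph{distant} if each end of one is at distance at least two from each end of the other.

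\begin{claim}\label{cl:draw}
There is a cube $X$ with $O(m\log m)$ vertices that contains a subdivision $\Gamma'$ of $\Gamma$ as a subgraph, such that:
\begin{enumerate}
\item the images $x_v$ of the vertices $v$ of $\Gamma$ all have the same parity, and
\item the edges of $\Gamma'$ fall into at most $44$ \emph{types}, and distinct edges of the same type are distant.
\end{enumerate}
\end{claim}

Color the edges of $\Gamma$ properly with the four colors $s\in\bits^2$, and let $M_s$ be the matching of color $s$. Put $d=\lceil\log m\rceil+1$, and give the vertices distinct addresses of even parity in $\bits^d$. For each $s$, choose a permutation of $\bits^d$ that takes the two ends of every edge of $M_s$ to strings differing only in the first coordinate. Decompose it by Lemma~\ref{lem:benes}.

Append to each address a bit $z$, initially zero. Replace each stage of the decomposition, say on coordinate $i$, by three steps: copy bit $i$ into $z$, give bit $i$ its new value, and reset $z$ to zero. There are now $T=3(2d-1)$ steps. Step $t$ acts on a coordinate $j_t$, and takes vertex $v$ from a position $\alpha^s_{t-1}(v)$ to a position $\alpha^s_t(v)$ in $\bits^{d+1}$.

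During step $t$, different vertices differ in some coordinate other than $j_t$. Indeed, those coordinates determine the old address in the first two steps of a stage, and the new address in the third. Put $j_{T+1}=1$.

Take an induced path $\tau_1,\dots,\tau_{T+1}$ in a cube $\bits^b$ with $2^b=O(T)$. It can be found by trying all $2^{2^b}=m^{O(1)}$ vertex sets. Let
\[
X=\bits^{d+1}\times\bits^b\times\bits^4,
\]
so that $|X|=O(m\log m)$. Index the unit vectors of the last factor as $u_s$, and set $x_v=(\alpha_0(v),\tau_1,0)$, where $\alpha_0(v)$ is the initial position of $v$. These points have equal parity.

If $v$ is covered by $M_s$, draw a path from $x_v$ as follows. First change the last component to $u_s$. Then, for $t=1,\dots,T$, make the moves
\[
(\alpha^s_{t-1}(v),\tau_t,u_s)\to(\alpha^s_t(v),\tau_t,u_s)\to(\alpha^s_t(v),\tau_{t+1},u_s),
\]
omitting the first move if it is trivial. Paths of the same color are disjoint, by the observation about step $t$. Paths of different colors meet only at the points $x_v$. For $uv\in M_s$, the paths from $x_u$ and $x_v$ end at points that differ only in coordinate $j_{T+1}$, and we join those points. This gives $\Gamma'$.

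The type of an edge of $\Gamma'$ records its color $s$, which of the following three kinds it belongs to, and the data listed for that kind.
\begin{itemize}
\item An edge at some $x_v$ needs no further data. Two such edges of the same color have distinct addresses of even parity, so they are distant.
\item An edge that changes coordinate $j_t$ at $\tau_t$ records $t\bmod2$ and the parity of the other $d$ address bits. Take two edges of the same type. If they have the same $t$, those $d$ bits differ in at least two places. Otherwise their $\tau$-components are distinct and of equal parity.
\item An edge from $\tau_t$ to $\tau_{t+1}$ records $t\bmod3$ and the parity of its address. Two edges of the same type with the same $t$ have addresses at distance at least two. Otherwise their indices differ by at least three, and they are distant because the path $\tau$ is induced.
\end{itemize}
There are at most $4(1+4+6)=44$ types, which proves the claim.

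\medskip
Add four reserved types $c_s$, one for each color, and index the unit vectors $e_c$ of $\bits^{48}$ by the types. For $x\in X$, let $\rho(x)=00$ if $x$ is even and $\rho(x)=11$ if $x$ is odd. Our table lives on
\[
X\times\bits^2\times\bits^{48}\times\bits^2,
\]
so $m\le N=O(m\log m)$. The following strings are good, and all others are bad.
\begin{enumerate}
\item For each vertex $v$ of $\Gamma$, the four \emph{hubs} $(x_v,s,0,\rho(x_v))$ with $s\in\bits^2$. They form the \emph{square} of $v$.
\item For each other vertex $x$ of $\Gamma'$, lying on a path of color $s$, the hub $(x,s,0,\rho(x))$.
\item For each edge of $\Gamma'$, of color $s$ and type $c$, and each of its ends $x$, the two strings $(x,s,e_c,\rho(x))$ and $(x,s,e_c,01)$.
\item For each vertex $v$ of $\Gamma$ and each color $s$ missing at $v$, the \emph{pendant} string $(x_v,s,e_{c_s},\rho(x_v))$.
\end{enumerate}

\begin{claim}\label{cl:induced}
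The subgraph induced by $G$ consists of the squares, one pendant edge at each corner whose color is missing, and internally disjoint paths. For each $uv\in M_s$ there is one such path, joining corner $s$ of the square of $u$ to corner $s$ of the square of $v$. Its length $L_{uv}$ is even and at least ten.
\end{claim}

Consider first the good strings with a fixed first component $x$. The edges of $\Gamma'$ at $x$ have different types, and strings with different nonzero third components are not adjacent. A string $(x,s,e_c,\rho(x))$ is adjacent to the hub $(x,s,0,\rho(x))$ and to no other hub. Unless it is pendant, it is also adjacent to $(x,s,e_c,01)$, which is adjacent to no hub. The only adjacencies among these hubs are those of a square.

Now consider adjacent good strings with first components $x\ne x'$. Then $x$ and $x'$ are adjacent in $X$, and the other components agree. Since $\rho(x)\ne\rho(x')$, the last component is $01$. Hence $x$ and $x'$ are ends of edges of one type $c$. By Claim~\ref{cl:draw} these are the same edge, namely $xx'$.

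Thus each edge of $\Gamma'$ becomes a path of length five between two hubs, and there are no other adjacencies. The path of $\Gamma'$ from $x_u$ to $x_v$ has even length because its ends have equal parity. The claim follows.

\begin{claim}
Let $K$ be the number of pendant strings plus $\sum_{uv\in E(\Gamma)}L_{uv}/2$. Then $\opt(G,B)=K+\vc(\Gamma)$.
\end{claim}

By Claim~\ref{cl:induced}, the table has degree at most three, and its only good $4$-cycles are the squares, which are disjoint. The maximal valid patterns are therefore the squares and the edges outside them. We may assume that a solution uses only these.

Every pendant edge must be chosen. A path of even length $L$ has $L-1$ internal strings, so at least $L/2$ of its edges must be chosen. With $L/2$ edges we can also cover either one of its ends, but not both, and $L/2+1$ edges cover both. If $S$ is the set of vertices whose squares are chosen, the cheapest solution therefore has size
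\[
K+|S|+|\{uv\in E(\Gamma):u,v\notin S\}|.
\]
Adding an end of an uncovered edge to $S$ never increases this expression. Its minimum is thus attained at a vertex cover, and equals $K+\vc(\Gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In Lemma~\ref{lem:vc} we have $N/\log N\le Am$ for an absolute constant $A$. An algorithm with $c\le c_0/A$ would solve \textsc{Vertex Cover} on graphs of maximum degree three in time $O(2^{c_0m})$.
\end{proof}

\subsection{Fewer Patterns}

When $k$ is much smaller than $N$, the search tree of~\cite[Theorem~4.3]{LMM} takes time $N^{k+O(1)}$ and is faster than dynamic programming. We show that it has the right order of exponent. The same construction gives a lower bound for approximation.

\begin{theorem}\label{thm:k}
Assume ETH. For every $0<\varepsilon<1$ there are $\delta>0$ and $k_\varepsilon$ with the following property. Let $k(n)$ be an integer function, computable in time polynomial in $n$, such that for all large $n$
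\[
k_\varepsilon\le k(n)\le 2^{(1-\varepsilon)n}\qquad\text{and}\qquad k(n+1)\le2k(n).
\]
Then \PI{} on tables that need not be complete, with $k=k(n)$, cannot be solved in time $O(N^{\delta k})$.
\end{theorem}

\begin{theorem}\label{thm:approx}
Assume ETH. For every $0<\varepsilon<1$ there is $\delta>0$ such that $\opt(G,B)$ cannot be approximated within $1+\delta$ in time $O(2^{N^{1-\varepsilon}})$, even for complete tables.
\end{theorem}

\begin{lemma}\label{lem:registers}
Let $h\ge1$, $\ell\ge0$, $\beta\ge3$ and $w\ge2\beta$ be integers. Put
\[
Q=2^\ell,\quad T=2h+2,\quad k_0=TQ^h,\quad n_0=(h+1)\ell+T(2w+2).
\]
Given a $\beta$-bounded formula $\varphi$ of size at most $wQ^h/2$, one can construct in time $2^{O(n_0)}$ a table $(G,B)$ on $\bits^{n_0}$ such that:
\begin{enumerate}
\item if $\varphi$ is satisfiable, then $\opt(G,B)\le k_0$;
\item if $v\ge0$ and $\opt(G,B)\le k_0+v$, then some assignment falsifies at most $4wv$ clauses of $\varphi$.
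\end{enumerate}
\end{lemma}

\begin{proof}
We use $T$ layers of \emph{registers}. Register $(t,a)$ has a layer $t\in[T]$ and an address $a\in[Q]^h$, with each digit written in $\ell$ bits. It has $w$ cells, and its \emph{content} is a string $\sigma\in\bits^w$.

Place the occurrences of $\varphi$ in distinct cells of layer $1$, keeping the occurrences of each variable in one register. Place them again in layer $T$, keeping those of each clause in one register. Both placements can be made greedily, because a register with no room for the next group is more than half full.

Extend the correspondence between the placements to a permutation of $[w]\times[Q]^h$, and apply Lemma~\ref{lem:benes}. Its $T-1$ stages \emph{link} each cell of layer $t$ to one cell of layer $t+1$. Linked cells have addresses that agree outside one digit $j_t$. For a stage that changes only the cell number, take $j_t=1$.

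A content is \emph{allowed} in layer $1$ if it gives equal values to occurrences of the same variable. It is allowed in layer $T$ if it satisfies the clauses stored in that register. In other layers every content is allowed. Each register has at least one allowed content. A link is \emph{violated} if its two cells have different values.

A satisfying assignment of $\varphi$ gives allowed contents that violate no link. Conversely, given allowed contents, read an assignment from layer $1$. Each clause that it falsifies has an occurrence whose value changes on the way to layer $T$. Different occurrences use different links, so there are at least as many violated links as falsified clauses.

\medskip
We now define the table. A string consists of a \emph{location} $x\in[Q]^{h+1}$ and, for each layer $t$, a switch bit $c_t$, a check bit $p_t$ and $2w$ data bits $y_t[i,b]$, where $i\in[w]$ and $b\in\bits$. This makes $n_0$ bits.

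Each layer reads an address $a_t(x)$ from $h$ of the $h+1$ digits of $x$. Layer $1$ reads the first $h$ digits. Layer $t+1$ reads as layer $t$ does, except that it takes address digit $j_t$ from the digit of $x$ that layer $t$ ignores. Hence, if $a$ and $a'$ agree outside digit $j_t$, some location has $a_t(x)=a$ and $a_{t+1}(x)=a'$.

For a register $(t,a)$ and an allowed content $\sigma$, let $P(t,a,\sigma)$ be the pattern that requires
\[
c_t=1,\qquad a_t(x)=a,\qquad p_t=\pty(a),\qquad y_t[i,\sigma_i]=1\quad(i\in[w]),
\]
with wildcards elsewhere. Let $U$ be the union of these patterns, and let $B$ be its complement. There are two kinds of good string. In both, $p_u=\pty(a_u(x))$ for every layer $u$, and all switches not mentioned are zero.
\begin{itemize}
\item Register $(t,a)$ has one \emph{anchor}. It has $c_t=1$, some location with $a_t(x)=a$, and all data bits equal to one.
\item A link from cell $i$ of $(t,a)$ to cell $i'$ of $(t+1,a')$ has one \emph{link string} for each $b\in\bits$. It has $c_t=c_{t+1}=1$, and a location with $a_t(x)=a$ and $a_{t+1}(x)=a'$. Its data bits are one, except that $y_t[i,b]=y_{t+1}[i',1-b]=0$.
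\end{itemize}
The link string for $b$ is matched by $P(t,a,\sigma)$ exactly when $\sigma_i\ne b$, and by $P(t+1,a',\sigma')$ exactly when $\sigma'_{i'}=b$. No pattern of another register matches it. So if we choose one content for each register, the resulting patterns cover both strings of a link if and only if the link is not violated.

All good strings lie in $U$, since one of any two consecutive layers allows every content. The first assertion of the lemma follows. The second needs two facts about arbitrary valid patterns. Call $c_t$, $p_t$ and the bits of $a_t(x)$ the \emph{control positions} of layer $t$.

\begin{claim}\label{cl:anchor}
A valid pattern $P$ that matches the anchor of $(t,a)$ is contained in $P(t,a,\sigma)$ for some allowed $\sigma$. In particular it matches no other anchor.
\end{claim}

Flipping any one control position of layer $t$ in the anchor gives a bad string, so $P$ has no wildcard in these positions. Now take the anchor and set to zero every data bit at which $P$ has a wildcard. The result lies in $U$, and only its switch $c_t$ is on. It therefore lies in some $P(t,a,\sigma)$. Hence $P$ fixes every $y_t[i,\sigma_i]$ to one, as required.

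\begin{claim}\label{cl:links}
A valid pattern $P$ matches at most $4w$ link strings.
\end{claim}

Suppose that $P$ matches a link string $g$ between layers $t$ and $t+1$. Let $A_t$ and $A_{t+1}$ be the sets of control positions of these layers at which $P$ has wildcards. Suppose that both sets are nonempty. If they intersect, flip one common position of $g$, and otherwise flip one position from each. Exactly one control position of each of the two layers has changed, so each has its switch off or its check bit wrong. All other switches are still off. The new string is then bad and is matched by $P$, a contradiction.

Hence $P$ fixes all control positions of one of the two layers. Every link string that it matches belongs to a link at one particular register. A register has at most $2w$ links, which proves the claim.

\medskip
Take a solution with at most $k_0+v$ patterns, and select one that matches each anchor. By Claim~\ref{cl:anchor} these $k_0$ patterns are distinct, and each yields an allowed content for its register. Every violated link has a link string that none of them matches. By Claim~\ref{cl:links} the other patterns match at most $4wv$ link strings. So at most $4wv$ links are violated, and at most $4wv$ clauses are falsified.
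\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:k}]
Put $h=\lceil2/\varepsilon\rceil$ and $T=2h+2$, and take $k_\varepsilon\ge T$. For large $n$ and $k=k(n)$, let $w=\lfloor\varepsilon n/(8T)\rfloor$, and let $\ell$ be the largest integer with $T2^{\ell h}\le k$. In Lemma~\ref{lem:registers}, with $\beta=3$, we then have $k_0\le k$ and
\[
n_0\le(1+1/h)(1-\varepsilon)n+\varepsilon n/4+2T\le n-2.
\]
Also $wQ^h/2\ge wk/(2^{h+1}T)\ge\gamma kn$, where $\gamma>0$ depends only on $\varepsilon$.

Given a $3$-bounded formula of large size $m$, choose the least sufficiently large $n$ with $\gamma nk(n)\ge m$. By minimality and the growth condition, $nk(n)\le4m/\gamma$. Apply the lemma, and pad its good and unspecified strings with zeros to length $n$. In particular, they all end in $00$. Add $k-k_0$ good strings of even parity that end in $11$, and declare all remaining strings bad. There are enough such strings because $k\le2^{n-3}$. Each has only bad neighbors, so the optimum rises by exactly $k-k_0$. The new table has optimum at most $k$ if and only if the formula is satisfiable.

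The construction takes time $2^{O(n)}=2^{O(m/(\gamma k_\varepsilon))}$, with an absolute implied constant. The supposed algorithm takes time $O(2^{4\delta m/\gamma})$. For large $k_\varepsilon$ and small $\delta$, the total is $O(2^{c_0m})$, contrary to ETH.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Convert a 3-CNF of size $m$ into a $\beta$-bounded formula of size $M\le m(\log m)^{O(1)}$ with gap $\eta$, as in Section~\ref{sec:prelims}. Apply Lemma~\ref{lem:registers} with $h=\lceil4/\varepsilon\rceil$, $w=2\beta$, and the least $\ell$ for which $\beta Q^h\ge M$. Then $k_0=\Theta(M)$ and $2^{n_0}=O(Q^{h+1})$, with constants depending on $\varepsilon$. In the satisfiable case $\opt(G,B)\le k_0$. Otherwise
\[
\opt(G,B)\ge k_0+\eta M/(4w)\ge(1+3\delta)k_0
\]
for some $\delta\in(0,1)$ depending only on $\varepsilon$.

We complete the table with a parity device, following~\cite{AHMPS,Feldman}. Let $D$ be the set of unspecified strings, and take the least $t\ge1$ with $2^{t-1}\delta k_0\ge2^{n_0}$. For $z\in\bits^t$, declare $(x,z)$ good if $x\in D$, or if $x\in G$ and $z$ is even. Declare it bad otherwise, and call the new table $(G',B')$.

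A valid pattern matching some $(g,z)$ with $g\in G$ fixes all of $z$. Each even $z$ therefore needs its own solution of $(G,B)$. Conversely, one pattern for each $x\in D$ covers the remaining good strings. Thus
\[
2^{t-1}\opt(G,B)\le\opt(G',B')\le2^{t-1}\bigl(\opt(G,B)+\delta k_0\bigr).
\]
Since $(1+\delta)^2<1+3\delta$, a $(1+\delta)$-approximation distinguishes the two cases. The new table has $N=O(Q^{h+2})=O(M^{1+\varepsilon/2})$ entries. Hence $N^{1-\varepsilon}=o(m)$, and the supposed algorithm contradicts ETH.
\end{proof}

\section{Subexponential Cases of Minimization from a Table}
\label{sec:easy}

Cutting the cube along a coordinate may cut a great many valid patterns. An optimal solution with few wildcards, however, crosses some such cut only rarely. This is enough for a recursive algorithm.

\begin{theorem}\label{thm:alg}
Let $1\le r\le\Delta\le n$. On tables of degree at most $\Delta$, \PIP{} can be solved in time
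\[
2^{O\left(\frac{rN}{n}\log\frac{2\Delta}{r}\right)},
\]
where the implied constant is absolute. Every table has degree at most $n$.
\end{theorem}

\begin{proof}
We describe a procedure that receives a subcube $C$ of dimension $j$ and a set $X\subseteq G\cap C$, and returns $\opt_r(X,B)$. If $j\le n/2$, it uses dynamic programming, in time $2^{\sqrt N}N^{O(1)}$. Otherwise put
\[
y_j=2\Delta\,2^j/j,\qquad z_j=2r\,2^j/j.
\]
For a free coordinate $i$ of $C$, let $C_{i,0}$ and $C_{i,1}$ be the two halves of $C$. Let $Y_i$ be the set of strings of $X$ whose neighbor in direction $i$ is not bad. For every $i$ with $|Y_i|\le y_j$, and every $Z\subseteq Y_i$ with $|Z|\le z_j$, the procedure computes
\begin{equation}\label{eq:split}
\opt_r(Z,B)+\sum_{b\in\bits}\opt_r\bigl((X\setminus Z)\cap C_{i,b},B\bigr).
\end{equation}
It finds the first term by dynamic programming and the other two by recursion. It returns the least value obtained.

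Every value of~\eqref{eq:split} is at least $\opt_r(X,B)$. For the converse, fix an optimal cover of $X$, and assign each string of $X$ to one pattern that matches it. Let $Z_i$ consist of the strings whose assigned pattern has a wildcard at $i$. Then $Z_i\subseteq Y_i$. Summing over the $j$ free coordinates gives
\[
\sum_i|Z_i|\le r2^j\qquad\text{and}\qquad\sum_i|Y_i|\le\Delta2^j.
\]
Some $i$ therefore has $|Z_i|/r+|Y_i|/\Delta\le2\cdot2^j/j$, and the procedure tries the pair $(i,Z_i)$. Divide the optimal cover according to whether a pattern has $\ast$, $0$ or $1$ in position $i$. The three groups cover the three sets in~\eqref{eq:split}, so this value is at most $\opt_r(X,B)$. The procedure is correct.

A set of size at most $y$ has at most $(ey/z)^z$ subsets of size at most $z$, whenever $0<z\le y$. A call in dimension $j$ therefore makes at most $2n(e\Delta/r)^{z_j}$ recursive calls. Since $\sum_{n/2<j\le n}z_j\le8rN/n$, the total time is at most
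\[
(2n)^n\,(e\Delta/r)^{8rN/n}\,\bigl(2^{2rN/n}+2^{\sqrt N}\bigr)\,N^{O(1)}.
\]
Both $n\log(2n)$ and $\sqrt N$ are $O(N/n)$, which gives the stated bound.
\end{proof}

\begin{corollary}\label{cor:tight}
The following hold, where the lower bounds assume ETH.
\begin{enumerate}
\item For each fixed $\Delta\ge3$, \PI{} on tables of degree at most $\Delta$ takes time $2^{\Theta(N/\log N)}$.
\item For each fixed $r\ge2$, \PIP{} takes time $2^{O(N\log\log N/\log N)}$ and $2^{\Omega(N/\log N)}$.
\item For all but a $(3/4)^n$ fraction of the Boolean functions on $n$ variables, the minimum DNF size can be computed in time $2^{O(N(\log\log N)^2/\log N)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Both lower bounds are Theorem~\ref{thm:main}. The upper bounds follow from Theorem~\ref{thm:alg}.
\begin{enumerate}
\item A valid pattern that matches a good string has at most $\Delta$ wildcards, so take $r=\Delta$.
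\item Take $\Delta=n$.
\item Put $r=\lceil\log(2n)\rceil$. A given pattern with at least $r$ wildcards is valid for a random function with probability at most $2^{-2n}$, and there are at most $3^n$ patterns. If no such pattern is valid, then $\opt=\opt_r$. Take $\Delta=n$.\qedhere
\end{enumerate}
\end{proof}

The condition $r\ge2$ is needed. For $r=1$ each pattern matches at most two strings, and the problem reduces to finding a minimum edge cover, which takes polynomial time.

\section{Discussion}
\label{sec:discussion}

\subsection{The Source of the Logarithm}

On tables of bounded degree, the factor $\log N$ has the same cause in both bounds. The reduction gives each edge a route of length $\Theta(n)$, so the cube holds $\Theta(N/n)$ routes. The algorithm finds a coordinate that only $O(N/n)$ patterns cross.

Patterns with many wildcards can shorten the routes, as in Lemma~\ref{lem:registers}, but a second obstacle remains. A table holds only $O(N)$ bits. Suppose that a subexponential reduction mapped formulas of size $m$ to tables with $o(m\log m)$ entries. Satisfiability could then be decided in subexponential time by consulting a precomputed list of $2^{o(m\log m)}$ answers, although there are $2^{\Theta(m\log m)}$ formulas. We know of no method that achieves this. It is an obstacle to improving Lemma~\ref{lem:vc}, and not a proof that improvement is impossible.

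\subsection{Ties to the Parameterized Questions}

Theorem~5.1 of~\cite{LMM} places \PI{} in W[2] when the string length is logarithmic in the input size, and the authors ask whether W[2]-hardness survives in this case. Theorem~\ref{thm:k}, with constant $k$, shows that under ETH this case is not fixed-parameter tractable. It does not establish W[2]-hardness.

Several other questions from~\cite{LMM} are answered by earlier results. The subset dynamic program gives fixed-parameter tractability in $|G|$ alone, because a set of good strings can share a pattern exactly when the smallest pattern matching all of them is valid. Pitt and Valiant~\cite{PV} proved that consistency with a two-term DNF is NP-hard. So the unrestricted problem, parameterized by $k$, is not in W[3] unless $\mathrm{P}=\mathrm{NP}$.

\section{Conclusion and Future Directions}
\label{sec:conclusion}

Under ETH, minimizing a DNF from its truth table takes time $2^{N^{1-o(1)}}$, and for each fixed degree bound $\Delta\ge3$ the exponent is $\Theta(N/\log N)$. Three questions remain.

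\begin{itemize}
\item Can every table be minimized in time $2^{o(N)}$? By Theorem~\ref{thm:alg}, the difficulty lies in patterns with $\Omega(n)$ wildcards.
\item For fixed $r$, can the factor $\log\log N$ in Corollary~\ref{cor:tight} be removed?
\item Does Theorem~\ref{thm:approx} hold for every constant approximation ratio? Our gap shrinks with $\varepsilon$, because the number of layers grows.
\end{itemize}

\end{document}
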